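# Residual spectrum: A test for every bandwidth and the exact detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual spectrum measures what one covariate series, such as a nonlinear interaction term, adds to the explanation of a response series. The existing test for its presence requires moments of all orders and a bandwidth between $n^{2/9}$ and $n^{1/3}$. We modify the statistic and prove asymptotic normality for every bandwidth $M\to\infty$ with $M=o(n)$. Eight moments can suffice, the spectral density need only be Hölder continuous with exponent above $1/2$, and the error need not be independent of the covariates. We then determine the asymptotic maximin power against Sobolev alternatives, including its constant, and attain it with a frequency-dependent bandwidth. When the smoothness is unknown, a single test attains the adaptive detection boundary, again with the exact constant.

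## 1. Introduction

Connectivity between brain regions is often assessed through the coherence of their signals, which reflects linear association only. Building on the lagged coherence of Kedem-Kimelfeld (1975), Goto, Zhang, Kedem and Chen (2023) introduced the residual spectrum $f_{G_KG_K}$. It is the part of the spectrum of a response $X_0$ that a covariate $X_K$ explains once $X_1,\dots,X_{K-1}$ are accounted for. The choice $X_2(t)=X_1(t)X_1(t-u)$ makes it a measure of quadratic association.

Their main result, Theorem 4.1, states that an $L_2$-type statistic $T_n$ is asymptotically normal when $f_{G_KG_K}=0$. It assumes weighted summability of cumulants of all orders, i.i.d. errors independent of the covariates, non-vanishing intermediate residual spectra, and $n^{2/9}\ll M\ll n^{1/3}$. The proof rests on Eichler (2008), who treats general hypotheses for zero-mean processes with all moments and $n^{2/9}\ll M\ll n^{1/2}$. These two papers are the closest to ours.

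The lower limit on $M$ costs power. The signal in $T_n$ has order $nM^{-1/2}\int f_{G_KG_K}$, so it vanishes at every admissible bandwidth when $\int f_{G_KG_K}=O(n^{-8/9})$. The limit cannot simply be dropped, because $T_n$ can diverge under the null at small bandwidths (Remark 4.2).

We therefore modify the statistic, and obtain three results.

1. The null limit and consistency hold whenever $M\to\infty$ and $M/n\to0$, under weaker assumptions on the process (Theorems 4.1 and 4.2).
2. Against filters of Sobolev smoothness $s$, the test detects $\int f_{G_KG_K}\asymp n^{-4s/(4s+1)}$, and no test has larger asymptotic worst-case power (Theorem 5.1). For every $s\ge2$, the required bandwidth lies outside both earlier ranges.
3. One test attains the exact detection boundary for unknown smoothness and radius (Theorem 5.2).

Spectral tests of independence or partial non-correlation were also studied by Hong (1996), Shao (2009), Yajima and Matsuda (2009), and Krampe and Paparoditis (2022). Shi and Shah (2026) test conditional independence through residual moments. Exact minimax testing in Gaussian white noise is due to Ermakov (1990). For adaptation in that model, see Spokoiny (1996), Ingster and Suslina (2003, Chapter 7), and Ji and Nussbaum (2012). Ermakov (1994) and Butucea and Zgheib (2016) give sharp results for scalar Gaussian series, and Guay et al. (2013) and Nadin et al. (2026) give rates for white noise and two-sample hypotheses. We know of no earlier sharp result for the residual spectrum or for partial coherence.

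Several of our tools are borrowed. Products of two residuals are used as in Robinson (1988) and Shah and Peters (2020), and diagonal terms are deleted as in Zheng (1996). The normality argument follows the operator-norm and contraction criteria of de Jong (1987) and Nualart and Peccati (2005). Our optimal weight and prior are frequency-dependent versions of Ermakov's, and the mixture over scales follows Spokoiny and Ingster–Suslina.

Section 2 recalls the residual spectrum, and Section 3 gives the decomposition and the assumptions. Section 4 presents the test and Section 5 its optimality. The proofs are collected in Appendix A.

## 2. Residual spectrum

Let $Y(t):=(X_0(t),\dots,X_K(t))^\top$ be a real stationary process with unknown mean and spectral density matrix
$$f(\lambda):=\frac1{2\pi}\sum_h{\rm Cov}\{Y(t+h),Y(t)\}e^{-ih\lambda}.$$
Integrals in $\lambda$ extend over $[-\pi,\pi]$. Put $Z:=\{1,\dots,K-1\}$. For a positive definite Hermitian matrix $F=(F_{ij})_{i,j=0}^K$, define
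$$\mathbf a_0(F):=(1,-F_{0Z}F_{ZZ}^{-1},0),\qquad \mathbf a_K(F):=(0,-F_{KZ}F_{ZZ}^{-1},1),$$
$$p(F):=\mathbf a_0F\mathbf a_0^*,\qquad q(F):=\mathbf a_KF\mathbf a_K^*,\qquad B(F):=\mathbf a_0F\mathbf a_K^*/q(F).$$
The middle blocks are absent when $K=1$. We write $p,q,B$ for these quantities at $F=f(\lambda)$. Thus $p$ and $q$ are the partial spectra of $X_0$ and $X_K$, and $qB$ is their partial cross spectrum (Dahlhaus, 2000). The *residual spectrum of order $K$* is
$$f_{G_KG_K}(\lambda)=q(\lambda)|B(\lambda)|^2 .$$

The vectors $\mathbf a_0F$ and $\mathbf a_KF$ vanish on the coordinates in $Z$. Hence, if $\hat{\mathbf a}_0,\hat{\mathbf a}_K$ are computed from another matrix $\hat F$, then
$$\hat{\mathbf a}_0F\hat{\mathbf a}_K^*=q(F)B(F)+(\hat{\mathbf a}_0-\mathbf a_0)F(\hat{\mathbf a}_K-\mathbf a_K)^*.\tag{1}$$
Estimation errors thus enter only through a product.

## 3. Orthogonal decomposition

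For a stationary vector process $V$, a *cumulant sum of order $\ell$* is a quantity of the form
$$\sum_{h_2,\dots,h_\ell}\big|{\rm cum}\{V_{i_1}(0),V_{i_2}(h_2),\dots,V_{i_\ell}(h_\ell)\}\big|.$$

**Assumption 3.1.** There are $r\in(1/2,1)$ and finite constants $C_0$, $C_{\ell,m}$ with the following properties.

- (A1) $Y$ has eight moments, and its cumulant sums of orders $2,\dots,8$ are at most $C_0$.
- (A2) The eigenvalues of $f(\lambda)$ lie in $[C_0^{-1},C_0]$, and $\|f(\lambda)-f(\mu)\|\le C_0|\lambda-\mu|^r$.
- (A3) For each $m\in\mathbb N$, $Y=Y'+Y''$ with $(Y',Y'')$ jointly stationary. The cumulant sums of $Y'$ of each order $\ell\ge2$ are at most $C_{\ell,m}$. Those of $(Y',Y'')$ of orders $2,\dots,8$ that involve a coordinate of $Y''$ are at most $1/m$.

We denote by $\mathcal P$ the class of laws satisfying (A1)–(A3) with given constants. Only Theorem 5.2 needs the further condition

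- (A4) $\log C_{\ell,m}\le C_0(\ell+\log m)^{C_0}$ for all $\ell,m$.

**Lemma 3.1.** *Let $Y$ be strictly stationary and geometrically $\alpha$-mixing, with a finite moment of order $8+\delta$ for some $\delta>0$. If $f(\lambda)$ is non-singular for all $\lambda$, then (A1)–(A4) hold for every $r\in(1/2,1)$.*

**Example 3.1 (summable cumulants).** Under the assumptions of Goto et al. (2023, Theorem 4.1), with positive error variance, all cumulants of $Y$ are summable and $f$ is smooth and non-singular. Assumption 3.1 then holds with $Y''=0$ and any $r$.

**Example 3.2 (lagged process).** Let $(X_0,X_1)$ be strictly stationary and geometrically $\alpha$-mixing, with more than 8 and 16 moments respectively. Put $X_2(t):=X_1(t)X_1(t-u)$. Lemma 3.1 applies whenever $f$ is non-singular.

By (A2) and Bernstein's theorem, $\mathbf a_0(f)$, $\mathbf a_K(f)$ and $B$ have absolutely summable Fourier coefficients. Write $B(\lambda)=\sum_kb_K(k)e^{-ik\lambda}$. Let $U$ be the output of the filter $\mathbf a_K(f)$ applied to $Y-{\rm E}Y$; its spectrum is $q$. Then
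$$X_0(t)={\rm E}X_0(t)+G_Z(t)+G_K(t)+\epsilon(t),\qquad G_K(t):=\sum_kb_K(k)U(t-k).$$
Here $G_Z$ is the linear projection of the centered response on $X_1,\dots,X_{K-1}$, and $\epsilon$ is uncorrelated with all covariates at all lags. The process $G_K$ has spectrum $f_{G_KG_K}$. We do not require $\epsilon$ to be white or independent of the covariates.

## 4. Test for the existence of residual spectral density

From $Y(1),\dots,Y(n)$ we test
$$H_0:\ f_{G_KG_K}(\lambda)=0\quad\text{for all }\lambda .$$
Let $\mathcal J:=\{j:0<|j|<n/2\}$, $\lambda_j:=2\pi j/n$, and
$$d_j:=(2\pi n)^{-1/2}\sum_{t=1}^nY(t)e^{-it\lambda_j},\qquad I_j:=d_jd_j^* .$$
For $j\in\mathcal J$ these do not depend on the mean. With $N:=\lfloor n^{1/(2r+1)}\rfloor$ and $D_N(x):=\sum_{|h|\le N}e^{ihx}$, define the pilot estimator
$$\hat f(\lambda):=\frac1n\sum_{j\in\mathcal J}D_N(\lambda-\lambda_j)I_j .$$
In both examples one may take $r=3/4$. Write $\hat f_j:=\hat f(\lambda_j)$ and $f_j:=f(\lambda_j)$. For a weight $w$ and a bandwidth $M=M_n$, put
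$$\hat\eta_j:=\frac{\mathbf a_0(\hat f_j)I_j\mathbf a_K(\hat f_j)^*}{q(\hat f_j)},\qquad \hat W_{jk}:=\frac1n\sum_{|h|<n/2}w(\hat f_j,h/M)\cos\{h(\lambda_j-\lambda_k)\}.$$
Our statistic and its asymptotic variance are
$$S_n:=\frac{2\pi}{\sqrt M}\sum_{j,k\in\mathcal J,\ |j|\ne|k|}\hat W_{jk}\overline{\hat\eta_j}\hat\eta_k,\qquad \sigma^2:=4\pi\int\!\!\int_{\mathbb R}w(f(\lambda),x)^2\frac{p(\lambda)^2}{q(\lambda)^2}\,dx\,d\lambda .$$
The estimator $\hat\sigma$ is obtained by substituting $\hat f$ for $f$. If $\hat f$ is not positive definite everywhere, set $S_n:=0$ and $\hat\sigma:=1$.

**Assumption 4.1.**

- (B1) $M\to\infty$ and $M/n\to0$.
- (B2) $w(\bar F,x)=w(F,x)$ and $w(F,0)>0$. On each compact set of positive definite matrices,
$$w(F,x)=\sum_{\nu\ge1}\nu^{-2}\phi_\nu(F)\psi_\nu(x).$$
For some $C$, the real functions $\phi_\nu,\psi_\nu$ are bounded by $C$ and have Lipschitz constants at most $C\nu$, and $\psi_\nu$ is even and vanishes outside $[-C,C]$.

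The symmetry $(j,k)\mapsto(-j,-k)$ shows that $S_n$ is real. Let $\Phi$ be the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$. We reject $H_0$ when $S_n/\hat\sigma\ge z_\alpha$.

**Theorem 4.1.** *Suppose Assumption 4.1. Along every sequence of laws in $\mathcal P$ satisfying $H_0$, we have $\hat\sigma-\sigma\to0$ in probability and $S_n/\hat\sigma\to N(0,1)$ in distribution. Thus the size tends to $\alpha$ uniformly over the null laws in $\mathcal P$.*

**Remark 4.1.** Two weights are of particular interest. First, let $\omega$ be a Lipschitz, compactly supported lag window, and take $w(F,x)=\{q(F)\det F_{ZZ}\}^2\omega(x)^2$. Then
$$\sigma^2=4\pi\int_{\mathbb R}\omega^4dx\int(\det f_{ZZ})^4p^2q^2\,d\lambda ,$$
which is the variance $\sigma_K^2$ of Goto et al. (2023). So $S_n$ has the null limit of $T_n$, on the whole range (B1).

The second weight is
$$w_s(F,x):=\{q(F)-|x|^{2s}\}_+,\qquad s>1/2 .$$
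At frequency $\lambda$ it uses lags up to $Mq(\lambda)^{1/(2s)}$. To verify (B2), let $\bar q$ exceed $q$ on the compact set. Extend $y_+$ from $[-2\bar q,\bar q]$ to a continuous, piecewise linear, periodic function; its Fourier coefficients are $O(\nu^{-2})$. Substitute $y=q(F)-|x|^{2s}$ and use the addition formulas. Then multiply by a Lipschitz function of $|x|^{2s}$ that equals one on $[0,\bar q]$ and zero beyond $2\bar q$. The constants are uniform for bounded $s$.

**Remark 4.2.** Theorem 4.1 is false for $T_n$ itself. For $K=2$,
$$T_n=nM^{-1/2}\int|\check f_{21}\check f_{10}-\check f_{11}\check f_{20}|^2d\lambda-\hat\mu_n,$$
where $\check f$ is the lag window estimator and $\hat\mu_n=O_p(\sqrt M)$. Let $X_1,e,\epsilon$ be independent standard Gaussian white noises. Put $X_2(t)=X_1(t-1)+e(t)$ and $X_0(t)=X_1(t-1)+\epsilon(t)$, so that $H_0$ holds. With true autocovariances in place of sample ones, the expression inside the modulus equals $\{\omega(1/M)^2-1\}/(4\pi^2)$. For the Parzen window this has exact order $M^{-2}$. The sampling error has $L_2$ norm $O_p(\sqrt{M/n})$, so $T_n\to\infty$ in probability if $M=o(n^{1/5})$.

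**Theorem 4.2.** *Suppose Assumption 4.1. For each fixed law in $\mathcal P$,*
$$\frac{\sqrt M}nS_n\to\int w(f(\lambda),0)|B(\lambda)|^2d\lambda\quad\text{in probability}.$$
*In particular, the test is consistent.*

## 5. Detection boundary

Let $\mathcal A(s,R,\rho)$ be the set of laws with
$$\sum_k|k|^{2s}b_K(k)^2\le R^2\qquad\text{and}\qquad\int f_{G_KG_K}(\lambda)\,d\lambda\ge\rho^2 .$$
Smoothness $s$ is imposed only on the filter being tested. Define
$$J_s:=\int p^2q^{1/(2s)}d\lambda,\quad M(s,R,\rho):=\Big\{\frac{2\pi(4s+1)R^2}{\rho^2}\Big\}^{1/(2s)},\quad \theta_n^2:=\frac{2s+1}{4s+1}\,\frac{n^2\rho^4}{4\pi J_sM(s,R,\rho)} .$$
The quantity $\theta_n$ depends on the law through $J_s$. Solving for $\rho$ gives
$$\rho^2=2\pi(4s+1)R^2\Big\{\frac{\theta_n^2J_s}{\pi(2s+1)(4s+1)R^4n^2}\Big\}^{2s/(4s+1)}.\tag{2}$$

The lower bounds hold near each *Gaussian-error null*, meaning a law $P_0\in\mathcal P$ that satisfies $H_0$ and whose error $\epsilon$ is Gaussian and independent of the covariates. The covariates may be non-Gaussian. Since $P_0$ may lie on the boundary of $\mathcal P$, the alternatives are taken in a class $\mathcal P'$ with the same $r$ and larger constants depending only on $\mathcal P$. The upper bounds apply to $\mathcal P'$ as well.

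**Theorem 5.1.** *Fix $s>r$, $R>0$ and $\alpha\in(0,1)$, and let $\rho_n\asymp n^{-2s/(4s+1)}$.*

*(i) Take $w=w_s$ and $M=M(s,R,\rho_n)$. For all $P_n\in\mathcal P\cap\mathcal A(s,R,\rho_n)$,*
$$P_n(S_n/\hat\sigma\ge z_\alpha)\ge\Phi(\theta_n-z_\alpha)+o(1).$$

*(ii) Let $P_0$ be a Gaussian-error null, and let $\varphi_n$ be any tests with $\limsup{\rm E}_{P_0}\varphi_n\le\alpha$. There are $P_n\in\mathcal P'\cap\mathcal A(s,R,\rho_n)$, with the covariates and error of $P_0$, such that*
$${\rm E}_{P_n}\varphi_n\le\Phi(\theta_n-z_\alpha)+o(1).$$

To dispense with $s$, $R$ and $\rho_n$, fix $r<s_0<s_1$ and put $L_n:=\log\log n$. Let $\mathcal G_n$ consist of the pairs $(s,M)$ with
$$s\in[s_0,s_1]\cap(s_0+L_n^{-1}\mathbb Z),\qquad M\in[n^{1/(4s_1+1)},n^{2/3}],\qquad \log M\in L_n^{-1}\mathbb Z .$$
The *adaptive test* rejects when $S_n/\hat\sigma$, computed with $w_s$ and $M$, exceeds $\sqrt{2L_n}+1$ for some $(s,M)\in\mathcal G_n$.

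**Theorem 5.2.** *Suppose (A4), and fix $\gamma\in(0,1)$.*

*(i) The size of the adaptive test tends to zero uniformly over the null laws in $\mathcal P$.*

*(ii) Let $s_n\in[s_0,s_1]$, $R_n\asymp1$ and $P_n\in\mathcal P\cap\mathcal A(s_n,R_n,\rho_n)$, with $\theta_n\ge(1+\gamma)\sqrt{2L_n}$. Then its power at $P_n$ tends to one.*

*(iii) Let $P_0$ and $\varphi_n$ be as in Theorem 5.1(ii), and fix $R>0$. There are $s_n\in[s_0,s_1]$, $\rho_n>0$ and $P_n\in\mathcal P'\cap\mathcal A(s_n,R,\rho_n)$ with $\theta_n\sim(1-\gamma)\sqrt{2L_n}$ and $\limsup{\rm E}_{P_n}\varphi_n\le\alpha$.*

The adaptive detection boundary is therefore (2) with $\theta_n^2=2\log\log n$.

**Remark 5.1.** In Example 3.2, suppose the lag $u$ is chosen from a fixed finite set by any data-driven rule. By (i) and a union bound, the probability that the adaptive test rejects a true null at the chosen lag still tends to zero.

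## Appendix A: Proofs

We write $|\cdot|$ for the Euclidean norm of an array, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_k$ for the $L_k$ norm of a random variable. Positive constants $C,c$ may change between lines. They are uniform over $\mathcal P$ and, for $w_s$, over $s\in[s_0,s_1]$. Throughout, $n$ is large.

### A.1. Proof of Lemma 3.1

We use the largest-gap argument of Kley et al. (2016), as Goto et al. (2023) do. Let $\xi_i$ be a function of $Y(t_i)$ for $i\le\ell$. Let $g$ be the largest gap between consecutive ordered times, and set $\alpha(0):=1$.

The cumulant of the $\xi_i$ is a sum of at most $\ell^\ell$ products of at most $\ell$ moments, with coefficients bounded by $\ell^\ell$. It vanishes if the variables after the gap are replaced by an independent copy. We bound the resulting change in each moment by Hölder's inequality and Davydov's inequality
$$|{\rm Cov}(\xi,\eta)|\le8\alpha(g)^{1-1/a-1/b}\|\xi\|_a\|\eta\|_b$$
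(Doukhan, 1994, Section 1.2.2). For $\ell<k\le\infty$ this gives
$$|{\rm cum}(\xi_1,\dots,\xi_\ell)|\le8\ell^{2\ell+1}\alpha(g)^{1-\ell/k}\prod_i\|\xi_i\|_k .$$
At most $(2\ell g+1)^\ell$ lag vectors have largest gap $g$. Hence (A1) holds. The autocovariances decay geometrically, so (A2) holds too.

Let $Y'$ be $Y$ with each coordinate truncated at level $T$. Then $\|Y''(0)\|_{8+\delta/2}\le CT^{-c}$, so $T=(Cm)^C$ gives the bound $1/m$ in (A3). Taking $k=\infty$ gives $C_{\ell,m}\le(C\ell)^{5\ell}T^\ell$, which completes (A3) and proves (A4). ∎

### A.2. Proof of Theorem 4.1

We derive an expansion of $S_n$ that also holds under alternatives. All processes may be taken centered.

Wick products are defined recursively by
$$\prod_{i\in A}y_i=\sum_{A'\subset A}{:}\prod_{i\in A'}y_i{:}\ \ {\rm E}\prod_{i\in A\setminus A'}y_i ,$$
and they are multilinear. The expectation of a product of Wick products, called rows, is a sum of products of cumulants. The sum runs over the partitions of all the variables in which no block lies inside one row (Lukkarinen and Marcozzi, 2016, Propositions 3.7 and 3.8). The joint cumulant of the rows is the same sum restricted to partitions that connect all rows (Giraitis and Surgailis, 1986).

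A *Wick form* with array $T$ is a sum $\sum_{\mathbf t}T(\mathbf t)\,{:}y_1(t_1)\cdots y_l(t_l){:}$ over $\mathbf t\in\{1,\dots,n\}^l$, where the $y_i$ are coordinates of a stationary process. For a matrix $V$ indexed by $\mathcal J$, put
$$T_V(\mathbf t):=n^{-2}\sum_{j,k}V_{jk}e^{i\lambda_j(t_1-t_2)-i\lambda_k(t_3-t_4)},\qquad\text{so that }|T_V|=|V| .$$

**Lemma A.1.** *Consider $k$ Wick forms with arrays $T_1,\dots,T_k$, and a partition $\Pi$ with no block inside a row. Let $c_\Pi$ be its contribution to the expectation of their product, and $C_\Pi$ the product of the cumulant sums of its blocks.*

*(i) We have $|c_\Pi|\le C_\Pi\prod_i|T_i|$.*

*(ii) Let $T_i=T_{V_i}$ with $|V_i|\le1$ and $\|V_i\|\le\delta$, where $\delta\ge n^{-1/2}$. If $\Pi$ is not a pairing, or if $\Pi$ is connected and $k\ge3$, then $|c_\Pi|\le C_\Pi\delta$.*

*Proof.* If each summation variable occurs in at least two of the nonnegative arrays $g_i$, then
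$$\sum\prod_ig_i\le\prod_i|g_i| .\tag{3}$$
Indeed, sum out one variable at a time. Apply Cauchy–Schwarz to two factors containing it, and bound any others by their $\ell_2$ norms in that variable.

(i) Extend the arrays by zero. In each block, write the times as the time of its first element, the base time, plus lags. For fixed lags, the absolute values of $T_i$ form an array $g_i$ in the base times with $|g_i|\le|T_i|$. Apply (3) and sum over the lags.

(ii) We have $T_V(\mathbf t)=n^{-1}\tilde V(t_1-t_2,t_3-t_4)$, where $\tilde V$ is indexed modulo $n$ and has the same nonzero singular values as $V$. There are three cases.

Suppose some block has two elements in row $i$. Then one difference of times is fixed in $g_i$. Fixing $t_1-t_2$ or $t_3-t_4$ gives $|g_i|\le\|V_i\|$. Fixing any other difference gives $|g_i|\le n^{-1/2}$. Now (3) applies.

Suppose some block meets three rows. Fix its base time, which has at most $n$ values. Each of the three arrays then has norm at most $n^{-1/2}$, so (3) gives $n\cdot n^{-3/2}\le\delta$.

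Otherwise $\Pi$ is a connected pairing and $k\ge3$. Split the four indices of $T_V$ into two nonempty groups and view it as a matrix. In Fourier coordinates, $T_V$ has entry $V_{jk}$ at $(-j,j,k,-k)$ and zeros elsewhere. The operator norm of that matrix is therefore $\|V\|$, the largest modulus of an entry of $V$, or the largest row or column norm of $V$. Each is at most $\delta$.

Each pair of $\Pi$ carries a covariance matrix whose operator norm is at most its cumulant sum. Divide the matrix by this sum and absorb it into one adjacent array, which increases none of the norms above. By connectedness and $k\ge3$, two of the rows share one, two or three pairs. Contracting these pairs gives an array of Euclidean norm at most $\delta$. Apply (3) to it and the remaining arrays. ∎

Put $\Delta_j:=I_j-f_j$. For coordinates $\mathbf i=(a,b,a',b')$, let
$$H_{\mathbf i}(V):=\sum_{j,k}V_{jk}\,{:}\bar d_{ja}d_{jb}d_{ka'}\bar d_{kb'}{:}\ .$$
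This is a Wick form with array $(2\pi)^{-2}T_V$, so $\|H_{\mathbf i}(V)\|_2\le C|V|$.

**Lemma A.2.** *For deterministic $x$ and $V$, with $V_{jk}=0$ when $|j|=|k|$,*
$$\Big\|\sum_jx_j\Delta_{j,ab}\Big\|_4\le C|x|,\qquad \Big\|\sum_{j,k}V_{jk}\bar\Delta_{j,ab}\Delta_{k,a'b'}-H_{\mathbf i}(V)\Big\|_2\le C(\|V\|+n^{-c}|V|).$$

*Proof.* With $e_n(x):=\sum_{t=1}^ne^{itx}$,
$${\rm E}d_jd_k^*-f_j1\{j=k\}=\frac1{2\pi n}\int\{f(\lambda)-f_j\}e_n(\lambda-\lambda_j)\overline{e_n(\lambda-\lambda_k)}\,d\lambda .$$
On $[-\pi,\pi]$ we have $|x|^r|e_n(x)|\le Cn^{1-r}$ and $\int|e_n|\le C\log n$. Hence
$$\|{\rm E}d_jd_k^*-f_j1\{j=k\}\|\le\varepsilon_n:=Cn^{-r}\log n\le n^{-1/2-c}.\tag{4}$$
The vector $({\rm E}\Delta_{j,ab})_j$ thus has norm at most $n^{-c}$. The centered part of the first sum is a Wick form of degree two whose array has norm $|x|/(2\pi)$. Lemma A.1(i) now gives the first bound.

By that bound, centering the $\Delta_j$ changes the second sum by at most $C\|V\|$ in $L_2$. Let $(y_1,\dots,y_4):=(\bar d_{ja},d_{jb},d_{ka'},\bar d_{kb'})$, and let $\kappa$ denote their cumulants. The product of the centered ordinates equals
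$${:}y_1y_2y_3y_4{:}+\sum_{i\le2<l}\kappa_{il}\,{:}y_{3-i}y_{7-l}{:}+\sum_i\kappa_{\{1,2,3,4\}\setminus\{i\}}\,y_i+\kappa_{1234}+\kappa_{13}\kappa_{24}+\kappa_{14}\kappa_{23}.$$
We sum each term against $V_{jk}$. Since $|j|\ne|k|$ and $\bar d_j=d_{-j}$, (4) gives $|\kappa_{il}|\le\varepsilon_n$ for $i\le2<l$. By Lemma A.1(i), the terms of degree two contribute at most $C\varepsilon_n|V|$ in $L_2$. The last two terms contribute at most $2n\varepsilon_n^2|V|$. The fourth cumulant contributes at most $Cn\max_{\mathbf t}|T_V(\mathbf t)|\le C\|V\|$.

In $\kappa_{123}$ the frequencies $\pm\lambda_j$ cancel. For fixed lags, the sum over the base time is a geometric sum at frequency $\lambda_k$, bounded by $n/(2|k|)$. Hence $|\kappa_{123}|\le Cn^{-1/2}/|k|$, and the coefficient of $\bar d_{kb'}$ is at most $C\|V\|/|k|$. The resulting linear form has $L_2$ norm at most $C\|V\|$. The other three linear terms are treated in the same way. ∎

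Fix $1/2<r_1<r_2<r$. For a periodic function $u$ with Fourier coefficients $c_h(u)$, put $\|u\|_{(t)}^2:=\sum_h(1+|h|)^{2t}|c_h(u)|^2$. For $0<t<1$, this is equivalent to
$$\int|u|^2+\iint|u(\lambda+x)-u(\lambda)|^2|x|^{-1-2t}\,dx\,d\lambda .\tag{5}$$
Let $\mathcal K$ be the set of Hermitian matrices with eigenvalues in $[(2C_0)^{-1},2C_0]$.

**Lemma A.3.** *There are events $\mathcal E_n$, not depending on $w$ or $M$, whose probability tends to one uniformly over $\mathcal P$, and on which*
$$\sup_\lambda\|\hat f(\lambda)-f(\lambda)\|\le n^{-c},\qquad\sum_j\|\hat f_j-f_j\|^4\le n^{-c}.$$
*Moreover, on $\mathcal E_n$, every $\phi$ on $\mathcal K$ that is bounded by $C$ and has Lipschitz constant at most $C\nu$, $\nu\ge1$, satisfies*
$$\|\phi(\hat f)\|_{(r_1)}+\|\phi(f)\|_{(r_1)}\le C\nu^{1-c},\qquad\|\phi(\hat f)-\phi(f)\|_{(r_1)}\le C\nu^{1-c}n^{-c}.\tag{6}$$

*Proof.* Discrete convolution with $D_N/n$ over all $n$ Fourier frequencies reproduces trigonometric polynomials of degree $N$. Its norm on bounded functions is $O(\log N)$. The Fejér mean of $f$ of degree $N$ is within $CN^{-r}$ of $f$, and the omitted frequencies contribute $O(N/n)$. By Lemma A.2, $n^{-1}\sum_jD_N(\lambda-\lambda_j)\Delta_j$ has $L_4$ norm $O(\sqrt{N/n})=O(N^{-r})$. Since $r>1/2$,
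$$\sup_\lambda{\rm E}\|\hat f(\lambda)-f(\lambda)\|^4\le CN^{-4r}\log^4n\le n^{-1-c}.$$
Markov's inequality gives the bound on the sum over $j$, and also $\|\hat f-f\|_{(0)}\le N^{-r_2}$, with probability tending to one.

By (5), $\|f\|_{(r_2)}\le C$. As $\hat f$ has degree $N$, it follows that $\|\hat f\|_{(r_2)}\le C$. We now use the interpolation inequality
$$\|u\|_{(r_1)}\le\|u\|_{(0)}^{1-\vartheta}\|u\|_{(r_2)}^{\vartheta},\qquad\vartheta:=r_1/r_2 .$$
Together with $\sup|u|\le C\|u\|_{(r_1)}$, it gives the uniform bound.

By (5), $\phi(\hat f)$ and $\phi(f)$ have $(r_2)$-norms at most $C\nu$. Their $(0)$-norms are at most $C$, and that of their difference is at most $C\min(1,\nu n^{-c})\le C(\nu n^{-c})^{1/2}$. Interpolation gives (6), with the power $(1+\vartheta)/2<1$ of $\nu$. ∎

Let $W$ be defined like $\hat W$, with $f$ in place of $\hat f$ and over all $n$ Fourier frequencies. A superscript $\circ$ means that entries with $|j|=|k|$, $j\notin\mathcal J$ or $k\notin\mathcal J$ are set to zero. Let $\beta_j:=B(\lambda_j)1\{j\in\mathcal J\}$ and $A_{ab}(F):=\mathbf a_0(F)_a\overline{\mathbf a_K(F)_b}/q(F)$. Define the real, centered variable
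$$H_n:=\frac{2\pi}{\sqrt M}\sum_{\mathbf i}H_{\mathbf i}(V^{\mathbf i}),\qquad V^{\mathbf i}_{jk}:=W_{jk}^\circ\,\overline{A_{ab}(f_j)}A_{a'b'}(f_k).$$

**Lemma A.4.** *Put $\delta_n:=(M^{-1}+M/n)^c$. Then*
$$S_n=\frac{2\pi}{\sqrt M}\beta^*W\beta+H_n+\mathcal R_n,\qquad\|\mathcal R_n1_{\mathcal E_n}\|_2\le C\delta_n\Big(1+\frac{|\beta|^2}{\sqrt M}\Big),\tag{7}$$
$$|{\rm Var}H_n-\sigma^2|\le C(\delta_n+\sup|B|^2).\tag{8}$$
*Moreover, $c\le\sigma\le C$, and $|\hat\sigma-\sigma|\le Cn^{-c}$ on $\mathcal E_n$.*

*Proof.* The last sentence follows from (B2) and Lemma A.3.

*Step 1: the weight matrices.* Let $\Psi[\psi]$ be the circulant matrix with eigenvalue $\psi(h/M)$ on the vector $(e^{-ih\lambda_j})_j$, for $-n/2<h\le n/2$. Put $\Psi_\nu:=\Psi[\psi_\nu]$. Identifying a function of $\lambda$ with the diagonal matrix of its values, we have
$$W=\sum_\nu\nu^{-2}\phi_\nu(f)\Psi_\nu .$$
Each $\Psi_\nu$ is real symmetric, with norm at most $C$, rank at most $CM$, and entries at most $CM/n$. Hence
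$$\|\Psi_\nu^\circ\|\le C,\quad|\Psi_\nu^\circ|\le C\sqrt M,\quad|W-W^\circ|\le\frac{CM}{\sqrt n},\quad|\beta^*(W-W^\circ)\beta|\le\frac{CM}n|\beta|^2 .$$
Multiplication by $e^{ih\lambda}$ shifts the eigenvectors by $h$. So, for Lipschitz $\psi$ supported in $[-C,C]$ and $C_\psi:=\sup|\psi|+{\rm Lip}\,\psi$,
$$\|u\Psi[\psi]-\Psi[\psi]u\|\le2C_\psi\sum_h|c_h(u)|\min(1,|h|/M)\le CC_\psi M^{-c}\|u\|_{(r_1)}.\tag{9}$$

*Step 2: substitution of estimated functions.* Let $\Lambda$ be a random linear or bilinear map of functions, depending only on their values at the Fourier frequencies. Suppose its $L_2$ norm is at most $D$ whenever the arguments are exponentials $e^{ih\lambda}$. Expand the arguments in Fourier series and apply Cauchy–Schwarz. Since $\sum_h(1+|h|)^{-2r_1}<\infty$,
$$\Big\|\sup_{\|u_i\|_{(r_1)}\le1}|\Lambda|\Big\|_2\le CD.\tag{10}$$
Thus data-dependent arguments may be inserted. By Lemma A.2, (10) applies to
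$$\sum_{j,k}u_1(\lambda_j)\bar\Delta_{j,ab}\Psi^\circ_{\nu,jk}u_2(\lambda_k)\Delta_{k,a'b'}\quad\text{with }D=C\sqrt M,$$
$$\sum_{j,k}u_1(\lambda_j)q(f_j)\bar\beta_j\Psi^\circ_{\nu,jk}u_2(\lambda_k)\Delta_{k,ab}\quad\text{with }D=C|\beta|,$$
$$\Big(\sum_k\Psi^\circ_{\nu,jk}u_1(\lambda_k)\Delta_{k,ab}\Big)_j\quad\text{with }D=C\sqrt M .$$

*Step 3: proof of (7).* We work on $\mathcal E_n$. By (1), $\hat\eta=\hat\xi+\hat\beta+\hat e$, where
$$\hat\xi_j:=\sum_{a,b}A_{ab}(\hat f_j)\Delta_{j,ab},\qquad\hat\beta_j:=\beta_j\frac{q(f_j)}{q(\hat f_j)},\qquad|\hat e_j|\le C\|\hat f_j-f_j\|^2 .$$
Lemma A.3 gives $|\hat e|\le Cn^{-c}$, $|\hat\beta-\beta|\le Cn^{-c}|\beta|$ and $\|\hat W^\circ-W^\circ\|\le Cn^{-c}$. Therefore
$$|(\hat\beta+\hat e)^*\hat W^\circ(\hat\beta+\hat e)-\beta^*W\beta|\le C\delta_n(1+|\beta|^2).$$

For the terms containing $\hat\xi$, expand $\hat W^\circ$ in $\nu$ and use Step 2. The arguments are $A_{ab}(\hat f)$ or $1/q(\hat f)$, up to conjugation, and at most one is multiplied by $\phi_\nu(\hat f)$. Their norms are bounded by (6), and $\sum_\nu\nu^{-2}\nu^{1-c}<\infty$.

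The second map bounds both cross terms of $\hat\xi$ and $\hat\beta$ by $C|\beta|$ in $L_2$. The third map and Cauchy–Schwarz bound both cross terms of $\hat\xi$ and $\hat e$ by $Cn^{-c}\sqrt M$. Let $\xi$ be $\hat\xi$ with $f$ in place of $\hat f$. The first map and the difference bound in (6) give
$$\|(\hat\xi^*\hat W^\circ\hat\xi-\xi^*W^\circ\xi)1_{\mathcal E_n}\|_2\le Cn^{-c}\sqrt M .$$
Lemma A.2 gives $\|2\pi M^{-1/2}\xi^*W^\circ\xi-H_n\|_2\le C\delta_n$. Since $M^{-1/2}|\beta|\le M^{-1/4}(1+M^{-1/2}|\beta|^2)$, (7) follows.

*Step 4: proof of (8).* We have $|V^{\mathbf i}|\le C\sqrt M$ and $\|V^{\mathbf i}\|\le C$. By Lemma A.1(ii), partitions other than pairings contribute $O(M^{-1/2})$ to ${\rm E}H_n^2$.

In each pairing, replace the four covariance matrices, one at a time, by their main terms in (4). Both versions have bounded operator norm, and the rows and columns of their difference have norm at most $\sqrt n\varepsilon_n$. Any three entries of $(-j,j,k,-k)$ determine $(j,k)$. Applying the difference to one index of $T_V$ therefore gives an array of norm at most $\sqrt n\varepsilon_n|V|$. The total replacement error is $O(n^{-c})$.

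We may thus compute the variance as if the $d_j$, $j>0$, were independent circular complex Gaussian vectors with covariances $f_j$, and $d_{-j}=\bar d_j$. Then $H_n=2\pi M^{-1/2}\xi^*W^\circ\xi$. The $\xi_j$, $j>0$, are independent and centered, with
$$\xi_{-j}=\bar\xi_j,\qquad{\rm E}|\xi_j|^2=v(\lambda_j),\qquad{\rm E}\xi_j^2=B(\lambda_j)^2,\qquad v:=p/q .$$
Using $W_{-j,-k}=W_{jk}$ and Step 1, we obtain
$${\rm Var}H_n=\frac{4\pi^2}M\{{\rm tr}(vWvW^\top)+{\rm tr}(vWvW)\}+O(\delta_n+\sup|B|^2).$$
Each trace is a sum of terms $(\nu\nu')^{-2}{\rm tr}(u_1\Psi_\nu u_2\Psi_{\nu'})$ with $u_1u_2=v^2\phi_\nu(f)\phi_{\nu'}(f)$. Commute $u_2$ with $\Psi_\nu$ by (9), use the rank bound on $\Psi_{\nu'}$, and pass from Riemann sums to integrals. This gives
$$\frac1M{\rm tr}(u_1\Psi_\nu u_2\Psi_{\nu'})=\frac1{2\pi}\int u_1u_2\,d\lambda\int\psi_\nu\psi_{\nu'}dx+O\big(\min\{1,(\nu\nu')^2M^{-c}\}\big).$$
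Summing over $\nu,\nu'$ proves (8). ∎

To finish, let $H_n'$ be $H_n$ with $Y'$ from (A3) in place of $Y$ and the same coefficients. By multilinearity, $H_n-H_n'$ is a finite sum of Wick forms, each containing a coordinate of $Y''$. Lemma A.1 gives
$$\|H_n-H_n'\|_2^2\le C/m,\qquad|{\rm cum}_k(H_n')|\le D_{k,m}M^{-1/2}\quad(k\ge3),\tag{11}$$
where $D_{k,m}:=(Ck)^{4k}\max_{2\le\ell\le4k}(1+C_{\ell,m})^{2k}$.

For fixed $m$, the method of moments yields ${\rm E}e^{itH_n'}-\exp(-t^2{\rm Var}H_n'/2)\to0$. Letting $m\to\infty$ gives the same for $H_n$. By (8), along any sequence in $\mathcal P$,
$$H_n/\sigma\to N(0,1)\quad\text{in distribution if }\sup|B|\to0.\tag{12}$$
Under $H_0$ we have $B=0$ and $\beta=0$, so Lemma A.4 and (12) prove the theorem. ∎

### A.3. Proof of Theorem 4.2

Approximating $B$ uniformly by trigonometric polynomials shows that $|\Psi_\nu\beta-\psi_\nu(0)\beta|=o(\sqrt n)$ for each $\nu$. Hence $2\pi\beta^*W\beta/n\to\int w(f,0)|B|^2$. Since $|\beta|^2\le Cn$ and $H_n=O_p(1)$, the limit follows from (7). It is positive when $H_0$ fails, and $\hat\sigma\to\sigma$ in probability. ∎

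### A.4. Proof of Theorem 5.1

**(i)** For later use, we allow $s\in[s_0,s_1]$ and $R\asymp1$ to vary with $n$. We also allow the weight $w_{s'}$ with $s'-s\to0$, and any $M\sim M(s,R,\rho)$ satisfying (B1). Put $\varrho^2:=\int q|B|^2\ge\rho^2$.

We first bound $W$ from below. Let $\bar q:=C_0+1$, $z_s(x):=\min(|x|^{2s},\bar q)$ and $\Omega:=\Psi[z_{s'}]$. On $[-\bar q,\bar q]$, write $y_+=\sum_\nu c_\nu e^{i\kappa\nu y}$ with $\sum_\nu|c_\nu|<\infty$ and fixed $\kappa>0$. Then
$$W=\sum_\nu c_\nu e^{i\kappa\nu q}e^{-i\kappa\nu\Omega},\qquad(q-\Omega)_+=\sum_\nu c_\nu e^{i\kappa\nu(q-\Omega)} .$$
Hermitian matrices satisfy $\|e^{iA}e^{-iA'}-e^{i(A-A')}\|\le\frac12\|AA'-A'A\|$. By (9) applied to $\bar q-z_{s'}$, we have $\|q\Omega-\Omega q\|\to0$. Dominated convergence gives $\|W-(q-\Omega)_+\|\to0$. Since $(q-\Omega)_+\succeq q-\Omega$,
$$\beta^*W\beta\ge\beta^*(q-\Omega)\beta-o(|\beta|^2).\tag{13}$$

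Let $B'$ be the Fourier series of $B$ truncated at lag $M':=\sqrt{nM}$, and let $\beta'$ be its values at all $n$ Fourier frequencies. Apply Cauchy–Schwarz to the coefficients of $B-B'$ within each residue class modulo $n$. As $s>1/2$,
$$\sum_j|(B-B')(\lambda_j)|^2\le CnR^2M'^{-2s}=o(n\varrho^2).$$
Also $\int|B-B'|^2=o(\varrho^2)$. At the omitted frequencies, $|B'|^2\le CM'\varrho^2=o(n\varrho^2)$. Hence $|\beta-\beta'|^2=o(n\varrho^2)$ and $|\beta|^2\le Cn\varrho^2$.

Replacing $q$ by its Fejér mean of degree $\lfloor n/2\rfloor$ changes it by $O(n^{-r})$ and makes the Riemann sum for $q|B'|^2$ exact. Thus $2\pi\beta'^*q\beta'=n\varrho^2\{1+o(1)\}$. Since $\sup|z_{s'}-z_s|\to0$,
$$2\pi\beta'^*\Omega\beta'\le2\pi nR^2M^{-2s}+o(n\varrho^2)\le\frac{n\varrho^2}{4s+1}+o(n\varrho^2).$$
By (13), $2\pi\beta^*W\beta\ge n\varrho^2\{4s/(4s+1)-o(1)\}$.

For the weight $w_s$, direct integration gives
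$$\sigma^2=\frac{64\pi s^2J_s}{(2s+1)(4s+1)},\qquad\text{and so}\qquad\theta_n=\frac{4s}{4s+1}\,\frac{n\rho^2}{\sigma\sqrt{M(s,R,\rho)}} .$$
Changing $s$ to $s'$ changes $\sigma$ by $o(1)$. Lemma A.4 now yields
$$S_n/\hat\sigma\ge\{1-o_p(1)\}\,\theta_n\varrho^2/\rho^2+H_n/\sigma+o_p(1).\tag{14}$$

In part (i), $\theta_n\asymp1$. Along a subsequence with $\varrho/\rho\to\infty$, the power tends to one. Along one with $\varrho/\rho$ bounded, $\int|B|^2\to0$, and $\sup|B|\to0$ because $B$ is uniformly Hölder continuous. Then (12) and (14) give the claim.

**(ii)** Here $p$, $q$ and $J_s$ refer to $P_0$, so $p$ is the spectrum of $\epsilon$.

*Step 1: the alternatives.* For a finitely supported real sequence $b$ with transfer function $B$, let $P_b$ be obtained from $P_0$ by adding $\sum_kb(k)U(t-k)$ to $X_0(t)$. Under $P_b$ we have $b_K=b$, the function $q$ is unchanged, and $p$ becomes $p+q|B|^2$.

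If the Hölder norm of $B$ of order $r$ is at most one, this linear filter and its inverse have bounded Hölder norms and bounded $\ell_1$ norms. Cumulant sums of order $\ell$ grow by a factor of at most $C^\ell$. Hence all these laws lie in one class $\mathcal P'$, which inherits (A4) from $\mathcal P$. If $\sup|B|\to0$, then $J_s$ changes by $o(1)$.

*Step 2: reduction to a Gaussian experiment.* Let $g>q/p$ be an even trigonometric polynomial. For $b$ supported in $[-\bar M,\bar M]$, where $\bar M=o(n^{2/3})$, define the banded matrix $\bar G$ by
$$b^\top\bar Gb=\frac n{2\pi}\int g|B|^2d\lambda .$$
Given the entire covariate paths, the responses are equivalent to $y=\mathbf Ub+\epsilon$. Here $\mathbf U_{tk}:=U(t-k)$ and $\epsilon\sim N(0,\Sigma)$. The statistic $\mathbf U^\top\Sigma^{-1}y\sim N(Gb,G)$ is sufficient, where $G:=\mathbf U^\top\Sigma^{-1}\mathbf U$.

We claim that $G\preceq\bar G$ with probability tending to one. Let $I_U$ be the periodogram of $U(1-\bar M),\dots,U(n+\bar M)$. The formula $x^\top\Sigma^{-1}x=\sup_z(2z^\top x-z^\top\Sigma z)$ and Parseval's identity give
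$$b^\top Gb\le\frac{n+2\bar M}{2\pi}\int|B|^2\frac{I_U}p\,d\lambda .$$
By Fejér's theorem, ${\rm E}I_U\to q$ uniformly. Inside the integral, $(I_U-{\rm E}I_U)/p$ may be replaced by its Fourier partial sum $\Xi$ of degree $2\bar M$. Each $\Xi(\lambda)$ is a Wick form of degree two in $U$, with an array of norm at most $C\sqrt{\bar M/n}$. Nikolskii's inequality $\sup\Xi^4\le C\bar M\int\Xi^4$ and Lemma A.1(i) give ${\rm E}\sup\Xi^4\le C\bar M^3/n^2\to0$. This proves the claim.

When $G\preceq\bar G$, take $\bar y\sim N(b,\bar G^{-1})$ and add independent $N(0,G-G\bar G^{-1}G)$ noise to $G\bar y$. The result has the law of the sufficient statistic; this is the comparison of Hansen and Torgersen (1974). The law of the covariates does not depend on $b$. So every test is matched, up to $o(1)$ uniformly in $b$, by a randomized test based on $\bar y$.

*Step 3: the prior.* For a function $\tau(\lambda,x)$, put
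$$\mathcal I_1:=\iint q\tau^2,\qquad\mathcal I_2:=\iint|x|^{2s}\tau^2,\qquad\mathcal I_3:=\iint g^2\tau^4 .$$
For $\tau_*:=(p/q)(q-|x|^{2s})_+^{1/2}$ and $g=q/p$, integration in $x$ gives
$$\mathcal I_1=\frac{4sJ_s}{2s+1},\qquad\mathcal I_2=\frac{\mathcal I_1}{4s+1},\qquad\mathcal I_3=\frac{4s\,\mathcal I_1}{4s+1}.$$
Fix $\gamma>0$. Contract $\tau_*$ slightly in $x$, which decreases $\mathcal I_2/\mathcal I_1$, and scale it so that $\mathcal I_1$ is just above one. Then take a Fejér mean in $\lambda$, cut off a neighbourhood of $x=0$, and choose $g$ as in Step 2 close to $q/p$. We obtain
$$\mathcal I_1>1,\qquad\mathcal I_2<\frac1{4s+1},\qquad\mathcal I_3<(1+\gamma)^2\frac{2s+1}{(4s+1)J_s}.\tag{15}$$
Here $\tau$ is continuous, is a real even trigonometric polynomial of fixed degree in $\lambda$, and vanishes unless $\delta\le|x|\le1/\delta$, for some $\delta>0$.

With $M:=M(s,R,\rho)$ and independent standard normal $\zeta_k$, set
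$$B(\lambda):=\rho M^{-1/2}\sum_k\zeta_k\tau(\lambda,k/M)e^{-ik\lambda},$$
and write its real coefficient vector as $b=\Gamma\zeta$.

The variables $\rho^{-2}\int q|B|^2$ and $2\pi\rho^{-2}M^{-2s}\sum_k|k|^{2s}b(k)^2$ are quadratic forms in $\zeta$, with $O(M)$ nonzero coefficients of size $O(1/M)$. Their variances therefore tend to zero. Their means tend to $\mathcal I_1$ and $\mathcal I_2$.

Also, $B$ has degree $O(M)$ and ${\rm E}|B(\lambda)|^2\le C\rho^2$. By Bernstein's inequality and the Gaussian maximal inequality, its Hölder norm of order $r$ is $O_p(\rho M^r\sqrt{\log M})$. This is $o_p(1)$, since $\rho\asymp M^{-s}$ and $s>r$. By (15), $P_b\in\mathcal P'\cap\mathcal A(s,R,\rho)$ with prior probability tending to one.

*Step 4: the likelihood ratio.* The matrix $A:=\Gamma^\top\bar G\Gamma$ has a band of fixed width, and
$$A_{kl}=\frac{n\rho^2}{2\pi M}\int g(\lambda)\tau(\lambda,k/M)\tau(\lambda,l/M)e^{i(k-l)\lambda}d\lambda .$$
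Uniform continuity, Parseval's identity and (15) give
$$\|A\|\le C\theta_nM^{-1/2},\qquad\tfrac12{\rm tr}A^2=\{1+o(1)\}\frac{n^2\rho^4\mathcal I_3}{4\pi M}\le(1+\gamma)^2\theta_n^2 .\tag{16}$$
Let $a_i$ be the eigenvalues of $A$, and $\mathcal L$ the likelihood ratio of the mixture law of $\bar y$ to its null law. With independent standard normal $Z_i$, the variable $\log\mathcal L$ is distributed as
$$\tfrac12\sum_i\Big\{\frac{a_iZ_i^2}{1+a_i}-\log(1+a_i)\Big\}\qquad\text{and}\qquad\tfrac12\sum_i\{a_iZ_i^2-\log(1+a_i)\}\tag{17}$$
under the null and the mixture respectively.

Along a subsequence with $\frac12{\rm tr}A^2\to\bar\theta^2$, these converge to $N(\mp\bar\theta^2/2,\bar\theta^2)$ by Lyapunov's theorem. By the Neyman–Pearson lemma, the prior average of the power is at most $\Phi\{(1+\gamma)\theta_n-z_\alpha\}+o(1)$. The same bound therefore holds for some $b$ in the high-probability set of Step 3. Letting $\gamma\to0$ slowly completes the proof. ∎

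### A.5. Proof of Theorem 5.2

**(i)** The grid has at most $CL_n^2\log n$ points, and $\delta_n\le n^{-c}$ at each. Take $m:=\lceil\log^2n\rceil$ in (11). By (8), $\sigma'^2:={\rm Var}H_n'=\sigma^2+O(1/\log n)$.

On $\mathcal E_n$, rejection at a given grid point implies
$$|H_n-H_n'+\mathcal R_n|>\sigma/4\qquad\text{or}\qquad H_n'/\sigma'>y:=\sqrt{2L_n}+\tfrac12 .$$
By Chebyshev's inequality, the first event intersected with $\mathcal E_n$ has probability at most $C/\log^2n$.

For the second, let $k$ be the largest even integer not exceeding $y^2$. Expressing moments through cumulants and using (11), we get
$${\rm E}(H_n'/\sigma')^k\le(k-1)!!+(CkD_{k,m})^kM^{-1/2}.$$
By (A4), the logarithm of $(CkD_{k,m})^k$ is bounded by a power of $L_n$. The last term therefore tends to zero. Since $(k-1)!!\le\sqrt2(k/e)^{k/2}$, Markov's inequality gives
$$P(H_n'/\sigma'>y)\le Ce^{-y^2/2}\le Ce^{-\sqrt{L_n/2}}/\log n .$$
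Both bounds tend to zero after summation over the grid. As $\mathcal E_n$ is common to all grid points, (i) follows.

**(ii)** Decreasing $\rho_n$ enlarges $\mathcal A(s_n,R_n,\rho_n)$, so we may assume $\theta_n=(1+\gamma)\sqrt{2L_n}$. Then
$$M(s_n,R_n,\rho_n)\asymp(n^2/L_n)^{1/(4s_n+1)},$$
which lies in the range of the grid. Choose $(s',M)\in\mathcal G_n$ with $s'-s_n\to0$ and $M\sim M(s_n,R_n,\rho_n)$. Since $H_n=O_p(1)$, (14) gives $S_n/\hat\sigma\ge\{1+\gamma-o_p(1)\}\sqrt{2L_n}$ at this point. Hence the power tends to one.

**(iii)** Construct $\tau$ and $g$ satisfying (15) at $s=s_0$. The inequalities are strict, so they hold uniformly on some interval $[s_0,s_0']\subset[s_0,s_1]$ with $s_0'>s_0$. For $s$ in this interval, define $\rho(s)$ by $\theta_n=(1-\gamma)\sqrt{2L_n}$, with $J_s$ computed under $P_0$.

The function $M(s,R,\rho(s))$ is continuous in $s$ and is uniformly $o(n^{2/3})$. Its values at the endpoints differ by a factor of at least $n^c$. We can therefore select $m_n\ge c\log n$ values of $s$ whose bandwidths have successive ratios at least $2/\delta^2$.

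Form the prior $b=\Gamma_i\zeta$ of Section A.4 for each selected value. Steps 1–3 and (16) hold uniformly in $i$. The supports of different priors are separated by more than the degree of $g$, so $\Gamma_i^\top\bar G\Gamma_l=0$ for $i\ne l$. The likelihood ratio $\mathcal L_i$ is a function of $\Gamma_i^\top\bar G\bar y$. Hence the $\mathcal L_i$ are independent under the null.

By (16) and (17), under the $i$th mixture $\log\mathcal L_i$ has variance $O(L_n)$ and mean at most
$$\tfrac14{\rm tr}A_i^2\le(1-\gamma^2)^2L_n .$$
Put $\mathcal L_i':=\mathcal L_i1\{\log\mathcal L_i\le(1-\gamma^2)L_n\}$. Chebyshev's inequality under the $i$th mixture shows that ${\rm E}_0\mathcal L_i'\to1$ uniformly in $i$. By independence,
$${\rm Var}_0\Big(m_n^{-1}\sum_i\mathcal L_i'\Big)\le\frac{(\log n)^{1-\gamma^2}}{m_n}\to0 .$$
Thus $m_n^{-1}\sum_i\mathcal L_i\to1$ in $L_1$ under the null. The power of any test, averaged over $i$ and the priors, is then at most $\alpha+o(1)$. Choosing $i$ and $b$ in the high-probability set of Step 3 gives the required $s_n$, $\rho_n$ and $P_n$. ∎
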